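# Spectral density estimation for sparse moving averages: when can thresholding the correlogram be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moving average of order $q$ with $s$ nonzero coefficients can have about $s^2$ nonzero autocovariances, and thresholding the correlogram pays for each of them. We ask whether this cost can be avoided. For Gaussian series of length $n$ with bounded spectral density, $q\approx n^\beta$ and $s\approx q^\alpha$, where $0<\alpha,\beta<1$, we find the optimal sup-norm rates up to factors $n^{o(1)}$. The minimax rate is $\min(s^{3/2},\sqrt q)/\sqrt n$. Under the planted clique conjecture, the best rate in polynomial time is $\min(s^2,\sqrt q)/\sqrt n$, which either the thresholded or the ordinary lag-window estimator attains. For uniformly invertible moving averages the gap disappears: the minimax rate is $\min(s,\sqrt q)/\sqrt n$, and it is attained in polynomial time with the help of a bias-corrected inverse correlogram. We also find the minimax $L_2$ rate, and prove an unconditional $L_2$ lower bound for estimators that are low-degree polynomials in the data.

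**Key words:** Computational lower bounds, Inverse autocovariances, Invertibility, Planted clique, Sparsity, Thresholding.

## 1 Introduction

Lag-window estimators of the spectral density, from Bartlett (1948) to the flat-top windows of Politis and Romano (1995), rely on the decay of the autocovariances. Their optimal rates under smoothness assumptions are well understood; see, e.g., Cai, Ren and Zhou (2013). They are wasteful when the dependence is confined to a few widely separated lags.

For this situation Paparoditis and Politis (2012) proposed thresholding the correlogram, alone or in combination with a lag-window. Their leading example was the sparse moving average (MA). Xiao and Wu (2012) studied the matrix version of thresholding, and Bettache, Butucea and Sorba (2022) studied testing and support recovery for sparse autocovariances.

The sparse MA raises a question that this work leaves open. Its autocovariance is supported on the differences of the active lags, so $s$ coefficients can produce about $s^2$ autocovariances. Thresholding treats these as unrelated parameters, and one would hope to pay only for the $s$ coefficients. For sparse autoregressions the Lasso achieves this; see Basu and Michailidis (2015).

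We show that for moving averages the answer depends on invertibility. The table gives the optimal error multiplied by $\sqrt n$, up to factors $n^{o(1)}$. It refers to Gaussian series with bounded spectral density, where the order $q$ and the sparsity $s$ are powers of the sample size $n$ with $s\ll q\ll n$.

| Model | Estimators | $L_\infty$ | $L_2$ |
|---|---|---|---|
| Uniformly invertible | all, or polynomial-time | $\min(s,\sqrt q)$ | $\sqrt s$ |
| General | all | $\min(s^{3/2},\sqrt q)$ | $\sqrt s$ |
| General | polynomial-time | $\min(s^2,\sqrt q)$ | $s$, if $s\ll q^{1/4}$ |

The lower bounds in the last row assume the planted clique conjecture; the rest of the table is unconditional. Under that conjecture, no efficient method improves in $L_\infty$ by a power of $n$ on the better of thresholding and linear smoothing, although both can be far from minimax.

Invertibility is usually a harmless normalization for a Gaussian MA, because roots can be reflected in the unit circle without changing the law. Reflection destroys sparsity, however, and the table shows what is lost.

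Section 2 states the results, and Section 3 discusses implementation and scope. Appendix A gives a procedure that turns a graph into a time series. Appendix B contains the remaining proofs.

Several other lines of work are related. Chen and Chan (2011) and Wilms et al. (2023) fit sparse MA terms by penalized regression on the residuals of a long autoregression. Recovering a sparse sequence from its autocorrelation is the sparse Fourier phase retrieval problem, for which Bendory, Mickelin and Singer (2021) report numerical evidence of hardness. Statistical lower bounds based on planted clique originate with Berthet and Rigollet (2013); see also Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Those reductions produce independent samples or arrays with independent noise, whereas we need one realization of a stationary process. The white noise equivalence of Golubev, Nussbaum and Zhou (2010) does not supply it, since it requires a smoothness bound that lacunary spectra violate.

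## 2 Spectral density estimation for sparse moving averages

We observe $X_1,\ldots,X_n$ from
$$X_t=\sum_{j=0}^q\theta_jZ_{t-j},\qquad Z_t\ \text{i.i.d. }N(0,1). \tag{1}$$
Write $\theta(z)=\sum_j\theta_jz^j$ and $\gamma(l)=EX_tX_{t+l}$. Omitting the usual factor $1/2\pi$, the spectral density is
$$f(w)=\sum_{|l|\le q}\gamma(l)e^{ilw}=|\theta(e^{iw})|^2 .$$
Fix $B\ge2$ and rational numbers $\alpha,\beta\in(0,1)$, and set
$$q=\lfloor n^\beta\rfloor,\qquad s=\lfloor q^\alpha\rfloor,\qquad \epsilon_n=\sqrt{\log n/n}.$$
We consider two classes of models.

- $\mathcal M$ consists of all $\theta\in\mathbb R^{q+1}$ with at most $s$ nonzero entries and $|\theta(z)|\le B$ for $|z|=1$.
- $\mathcal I$ consists of the *uniformly invertible* members of $\mathcal M$, those with $|\theta(z)|\ge1/B$ for all $|z|\le1$.

A polynomial is identified with its coefficient vector and with its restriction to the unit circle. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $dw/2\pi$, while $|\cdot|_p$ denotes a vector norm. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,B$ and the tuning constant $A$ below.

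For a possibly randomized estimator $\bar f$ and a class $\mathcal C$, let
$$\mathcal E_p(\bar f,\mathcal C,t)=\sup_{\theta\in\mathcal C}P_\theta\{\|\bar f-f\|_p\ge t\}.$$
We say that $\bar f$ *attains* the rate $t_n$ if $\mathcal E_p(\bar f,\mathcal C,Ct_n)\to0$ for some $C$. We call $t_n$ a *minimax lower bound* if, for some $c$, every estimator has $\liminf\mathcal E_p(\bar f,\mathcal C,ct_n)\ge1/2$.

### 2.1 Linear and thresholded estimators: a brief review

Let $\hat\gamma(l)=(n-|l|)^{-1}\sum_{t=1}^{n-|l|}X_tX_{t+|l|}$, and define
$$\hat f(w)=\sum_{|l|\le q}\hat\gamma(l)e^{ilw},\qquad
\tilde f(w)=\sum_{|l|\le q}\hat\gamma(l)\mathbf 1\{|\hat\gamma(l)|\ge A\epsilon_n\}e^{ilw}. \tag{2}$$
These are the two extremes of the hybrid estimator of Paparoditis and Politis (2012), with a rectangular window. We use the unbiased divisor because the active lags may be large. The following bounds are standard in nature.

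**Proposition 2.1** *With probability tending to one, uniformly over $\mathcal M$,*
$$\max_{|l|\le q}|\hat\gamma(l)-\gamma(l)|\le C_0\epsilon_n,\qquad \|\hat f-f\|_\infty\le C\sqrt q\,\epsilon_n, \tag{3}$$
*where $C_0$ depends only on $B$. If $A>2C_0$, then over $\mathcal M$ the estimator $\tilde f$ attains $s^2\epsilon_n$ in $L_\infty$ and $s\epsilon_n$ in $L_2$.*

### 2.2 Estimation with unlimited computation

Choose a smallest $1/n$-net of $\mathcal M$ in $|\cdot|_1$, and let $\mathcal N$ be the corresponding set of spectral densities. Let $f^{LS}$ minimize $\|\hat f-g\|_2$ over $g\in\mathcal N$.

**Theorem 2.1** *Over $\mathcal M$ the following hold.*

*(i) $f^{LS}$ attains $\sqrt s\,\epsilon_n$ in $L_2$ and $s^{3/2}\epsilon_n$ in $L_\infty$.*

*(ii) In $L_2$, the rate $\sqrt s\,\epsilon_n$ is a minimax lower bound. In $L_\infty$, so is $s^{3/2}\epsilon_n$ if $\alpha<1/3$, and so is $n^{-\delta}\sqrt{q/n}$ for every $\delta>0$ if $\alpha\ge1/3$.*

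Thus exhaustive search gains a factor $\sqrt s$ over the bounds for thresholding in both norms.

### 2.3 Estimation in polynomial time

A *polynomial-time estimator* is a randomized algorithm that receives the data rounded to $n^{O(1)}$ binary digits and outputs the coefficients of a trigonometric polynomial in time $n^{O(1)}$.

In the planted clique problem one observes a graph on $N$ vertices. Under the null hypothesis, edges are present independently with probability $1/2$. Under the alternative, all edges within a uniformly random set of $k$ vertices are then added. We use the following weak form of the usual conjecture.

**Assumption PC.** If $k=k_N\le N^{1/2-\delta}$ for some $\delta>0$, then no randomized polynomial-time test has error probabilities summing to at most $3/4$ for all large $N$.

**Theorem 2.2** *Under Assumption PC, every polynomial-time estimator $\bar f$ satisfies the following.*

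*(i) If $\alpha<1/4$, then*
$$\limsup_n\mathcal E_\infty\Big(\bar f,\mathcal M,\frac{cs^2}{\sqrt{n\log n}}\Big)>\frac13,\qquad
\limsup_n\mathcal E_2\Big(\bar f,\mathcal M,\frac{cs}{\sqrt{n\log n}}\Big)>\frac13 .$$

*(ii) If $\alpha\ge1/4$, then $\limsup_n\mathcal E_\infty(\bar f,\mathcal M,n^{-\delta}\sqrt{q/n})>1/3$ for every $\delta>0$.*

Part (i) matches the rates of $\tilde f$ within a factor $\log n$, and part (ii) matches the rate of $\hat f$ within a factor $n^{o(1)}$.

**Remark 2.1** The hard models have $\|f-1\|_\infty\to0$, so the difficulty does not come from unit roots or sharp peaks. The proof also shows that the $L_\infty$ bounds hold for estimating the single number $f(\pi/2)$.

**Remark 2.2** The construction rests on the identity $|1+i\psi|^2=1+\psi^2$ for real $\psi$. If $\psi$ is a sparse sine polynomial, then $1+i\psi$ is, after a shift, the transfer function of a real sparse MA. Its correlogram contains no term linear in $\psi$. Only products of pairs of coefficients are visible, and we arrange for these pairs to be the edges of a hidden clique.

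The next result needs no conjecture and covers every $\alpha$. It applies to all lag-window estimators with a deterministic window, which have degree two in the data, and more generally to low-degree polynomials in the sample autocovariances.

**Theorem 2.3** *Let $2\le D=n^{o(1)}$. If every Fourier coefficient of $\bar f$ is a real polynomial of degree at most $D$ in $X_1,\ldots,X_n$, then for all large $n$,*
$$\sup_{\theta\in\mathcal M}E_\theta\|\bar f-f\|_2^2\ge\frac{c\min(s^2,q)}{nD^{16}} .$$

### 2.4 Invertible models: using the inverse correlogram

Let $T_\nu(g)$ be the $\nu\times\nu$ matrix whose $(t,u)$ entry is the $(t-u)$th Fourier coefficient of $g$. For $\theta\in\mathcal I$, the sparse vector $b=\theta_0\theta$ solves the dual Yule–Walker equations
$$T_{q+1}(1/f)\,b=e_0,\qquad e_0=(1,0,\ldots,0)'; \tag{4}$$
cf. Cleveland (1972). Indeed, entry $l$ on the left is the complex conjugate of $\theta_0\int e^{ilw}/\theta(e^{iw})\,dw/2\pi$, and $1/\theta$ is analytic on the closed disc.

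To use (4), we want the Fourier coefficients of $1/f$ with error $\epsilon_n$. The plug-in $1/\hat f$ has a second-order term of size about $q/n$, which is too large when $\beta>1/2$. We therefore expand the reciprocal and estimate its factors from independent subsamples, a device used in functional estimation; see Koltchinskii and Li (2023).

Let $r=\lfloor1/(1-\beta)\rfloor$. Take $r+1$ stretches of the data, each of length $\lfloor n/(r+1)\rfloor-q$, separated by $q$ unused observations. They are independent by (1). Compute the linear estimator in (2) from each stretch, obtaining $\hat f_0,\ldots,\hat f_r$, and put
$$h=\max(\hat f_0,B^{-2}),\qquad \hat g=\frac1h\sum_{j=0}^r\ \prod_{l=1}^j\Big(1-\frac{\hat f_l}{h}\Big). \tag{5}$$
Now apply the Dantzig selector of Candès and Tao (2007), which is a linear program:
$$\hat b\in\arg\min\big\{|x|_1:\ |T_{q+1}(\hat g)x-e_0|_\infty\le A\epsilon_n\big\}. \tag{6}$$
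Set $\hat\theta=\hat b/\hat b_0^{1/2}$ and $f^*=\min(|\hat\theta|^2,B^2)$. If (6) is infeasible or $\hat b_0\le0$, set $\hat\theta=1$.

**Theorem 2.4** *Let $A$ be a sufficiently large constant. Over $\mathcal I$ the following hold.*

*(i) $f^*$ attains $\sqrt s\,\epsilon_n$ in $L_2$ and $s\epsilon_n$ in $L_\infty$. With the sign convention $\theta_0>0$, also $|\hat\theta-\theta|_2\le C\sqrt s\,\epsilon_n$ with probability tending to one uniformly.*

*(ii) In $L_2$, the rate $\sqrt s\,\epsilon_n$ is a minimax lower bound. In $L_\infty$, so is $s\epsilon_n$ if $\alpha<1/2$, and so is $n^{-\delta}\sqrt{q/n}$ for every $\delta>0$ if $\alpha\ge1/2$.*

*(iii) If $\alpha<1/4$, then $\mathcal E_\infty(\tilde f,\mathcal I,cs^2\epsilon_n)\to1$.*

**Remark 2.3** By (iii), thresholding does not benefit from invertibility when $\alpha<1/4$, and $f^*$ improves its worst-case error by a factor $s$. No sparsity of the autoregressive representation or of the inverse autocovariances is assumed.

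## 3 Practical issues and open questions

### 3.1 Positivity, tuning and computation

The estimator $f^*$ is nonnegative by construction. It does not use $s$, but it needs the bound $q$ on the order and the constant $B$.

With probability tending to one, $\hat g$ has Lipschitz constant $n^{O(1)}$. Quadrature then gives its Fourier coefficients to accuracy $n^{-3}$ in polynomial time. Errors of this size do not affect the proof of Theorem 2.4, and neither does rounding the data.

### 3.2 Scope of the results

The upper bounds use Gaussianity only through the Hanson–Wright inequality. They therefore hold for i.i.d. standardized sub-Gaussian innovations, with constants depending on the sub-Gaussian norm.

The lower bounds do use Gaussianity. Higher-order cumulants of a non-Gaussian series carry phase information, and we do not know whether the gap persists for a fixed non-Gaussian innovation law. Also, for $\alpha>1/4$ we prove the $L_2$ barrier $\min(s,\sqrt q)/\sqrt n$ only for low-degree estimators. Deriving it from Assumption PC remains open.

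## 4 Appendix A: Turning a graph into a time series

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use throughout that $\|T_\nu(g)\|\le\|g\|_\infty$, that $\|T_\nu(g)\|_F\le\sqrt\nu\|g\|_2$, and that $T_\nu(g)\succeq(\inf g)I$ for real $g$.

If $H$ is symmetric with eigenvalues $\lambda_j\ge-1/2$, then
$$\mathrm{KL}\big(N(0,I+H),N(0,I)\big)=\tfrac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\tfrac12\|H\|_F^2 . \tag{7}$$
The total variation distance between these two laws is at most $2\|H\|_F$ for every $H\succeq-I$. This follows from (7) and Pinsker's inequality when $\|H\|_F\le1/2$, and is trivial otherwise.

We first generate a time series from one noisy observation of its parameter. The recursion is a vector version of a simulation argument of Smith and Thakurta (2022) in differential privacy.

**Lemma 4.1** *There is a randomized polynomial-time map $\Psi:\mathbb R^q\to\mathbb R^n$ with the following property. Let $\phi(z)=\sum_{j=1}^q\phi_jz^j$ have real coefficients and $\|\phi\|_\infty\le1/2$, and let $f=1+2\operatorname{Re}\phi+\Delta$ be a spectral density. If $Y\sim N(3\sqrt n\,\phi,I_q)$, then the total variation distance between the law of $\Psi(Y)$ and $N(0,T_n(f))$ is at most*
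$$C\sqrt n\,(\|\phi\|_4^2+\|\Delta\|_2)+o(1),$$
*uniformly in $\phi$ and $\Delta$.*

**Proof.** Start with $V_0=9nI$, $S_0=3\sqrt n\,Y$, and $X_t=0$ for $t\le0$. For $t=1,\ldots,n$, let
$$x_t=(X_{t-1},\ldots,X_{t-q})',\qquad V_t=V_{t-1}-x_tx_t',\qquad \kappa_t=x_t'V_{t-1}^{-1}x_t .$$
If $V_t\succeq nI$ fails, stop and output zero. Otherwise $V_t\succeq V_{t-1}/9$, so $\kappa_t\le8/9$. Draw a fresh $G_t\sim N(0,1)$ and set
$$X_t=x_t'V_{t-1}^{-1}S_{t-1}+\sqrt{1-\kappa_t}\,G_t,\qquad S_t=S_{t-1}-x_tX_t . \tag{8}$$
If the procedure does not stop, it outputs $(X_1,\ldots,X_n)$. It never uses $\phi$.

*Step 1: the output is an autoregression.* Suppose that $S_{t-1}\sim N(V_{t-1}\phi,V_{t-1})$ given $X_1,\ldots,X_{t-1}$, as is true for $t=1$. Under the same conditioning, $(X_t,S_t)$ is Gaussian, $X_t\sim N(\phi'x_t,1)$, and $\operatorname{Cov}(S_{t-1},X_t)=x_t$. Hence $S_t$ is independent of $X_t$ and has law $N(V_t\phi,V_t)$.

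By induction, until it stops, the procedure generates exactly the autoregression $X_t=\phi'x_t+Z_t$. In vector form this is $X=UZ$, where $\Phi=T_n(\phi)$, $U=(I-\Phi)^{-1}$ and $\|U\|\le2$.

*Step 2: stopping is unlikely.* It suffices to check this for $X=UZ$. Let $y(z)=\sum_{j=1}^qy_jz^j$ with $|y|_2=1$. Lower triangular Toeplitz matrices commute, so
$$\sum_{t=1}^n(y'x_t)^2=|UT_n(y)Z|_2^2\le4\int|y(e^{iw})|^2\,\Big|\sum_{t=1}^nZ_te^{itw}\Big|^2\frac{dw}{2\pi}.$$
Let $\hat f_Z$ be the linear estimator (2) computed from $Z$. Since $|y|^2$ has degree less than $q$, the last factor may be replaced by $n$ times the Fejér mean of $\hat f_Z$ with weights $1-|l|/n$. The right side is therefore at most $4n\|\hat f_Z\|_\infty$.

By (3), $\|\hat f_Z\|_\infty\to1$ in probability. Thus $\sum_tx_tx_t'\preceq5nI$ with probability tending to one, and then the procedure does not stop.

*Step 3: comparison of covariances.* From $U=I+U\Phi$ we obtain
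$$UU'-T_n(f)=U\Phi^2+(U\Phi^2)'+U\Phi\Phi'U'-T_n(\Delta).$$
We have $\Phi^2=T_n(\phi^2)$ and $0\preceq\Phi\Phi'\preceq T_n(|\phi|^2)$. Both $\Phi^2$ and $\Phi\Phi'$ therefore have Frobenius norm at most $\sqrt n\|\phi\|_4^2$. Since $\|(UU')^{-1}\|\le9/4$, the bound following (7) completes the proof. □

We now assign lags to pairs of vertices. Let $N=\lfloor\sqrt q/12\rfloor$, and choose a prime $P\in[N,2N]$. By Erdős and Turán (1941), the integers $2Pj+(j^2\bmod P)$, $0\le j<N$, form a Sidon set: their sums over unordered pairs are distinct. They lie in $[0,4N^2)$.

Apply the map $x\mapsto4x+16N^2+1$ to obtain
$$16N^2<m_1<\cdots<m_N<32N^2,\qquad m_u\equiv1\pmod 4 .$$
The numbers $m_u$, together with $m_v-m_u$ and $m_u+m_v$ for $u<v$, are all distinct.

For $a>0$ and a set $K\subset\{1,\ldots,N\}$ of size $k$, define
$$\psi_K=\sqrt{2a}\sum_{u\in K}\sin(m_uw),\qquad d_K=2a\sum_{u\in K}\sin^2(m_uw),$$
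$$\theta_K(e^{iw})=e^{2im_Nw}\,(1-d_K/2+i\psi_K). \tag{9}$$
This is a polynomial with real coefficients, at most $4k+1$ terms, and degree at most $4m_N\le q$. The term $d_K/2$ cancels the diagonal part of $\psi_K^2$, so the spectral density is
$$f_K=1+2\operatorname{Re}\phi_K+d_K^2/4,\qquad \phi_K(z)=a\sum_{u<v;\ u,v\in K}(z^{m_v-m_u}-z^{m_u+m_v}). \tag{10}$$

Consider the Gaussian array
$$Y_{uv}=\mu\mathbf 1\{u,v\in K\}+\xi_{uv},\qquad1\le u<v\le N, \tag{11}$$
with i.i.d. standard normal $\xi_{uv}$. Under the null hypothesis $K$ is empty. Under the alternative it is a uniformly random set of size $k$.

**Proposition 4.1** *Suppose that $k\to\infty$, $k\le N$, $4k+1\le s$, $0<\mu\le1$ and $\mu k^2\le N$. Put $a=\mu/\sqrt{18n}$. If an estimator satisfies*
$$\mathcal E_\infty(\bar f,\mathcal M,ak(k-1))\le\eta_n\quad\text{or}\quad\mathcal E_2(\bar f,\mathcal M,ak/2)\le\eta_n,$$
*then there is a test for (11) whose error probabilities sum to at most $2\eta_n+o(1)$. The test runs in polynomial time if $\bar f$ does.*

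**Proof.** We have $\|\phi_K\|_\infty\le ak^2\le N/\sqrt n\to0$ and $d_K^2/4\le a^2k^2$. Hence $\|f_K-1\|_\infty\to0$, and $\theta_K\in\mathcal M$ for large $n$.

Let $e_1,\ldots,e_q$ be the standard basis of $\mathbb R^q$. Let $Q$ have the orthonormal columns $(e_{m_v-m_u}-e_{m_u+m_v})/\sqrt2$, $u<v$. For an independent $G\sim N(0,I_q)$, given $K$,
$$QY+(I-QQ')G\sim N(3\sqrt n\,\phi_K,I_q).$$
Apply $\Psi$ to this vector. Under the null, Lemma 4.1 shows that the output is within $o(1)$ of white noise in total variation.

For the alternative, put $H_K(z)=\sum_{u\in K}z^{m_u}$ and $H(z)=\sum_{u\le N}z^{m_u}$. The coefficients of $\phi_K$ are dominated in modulus by those of $a(|H_K|^2+H_K^2)$. Expanding fourth powers gives $\|\phi_K\|_4\le2a\|H_K\|_8^2$.

The Sidon property gives $\|H\|_8^8\le N^4\|H\|_4^4\le2N^6$. Hoeffding's (1963) inequality for sampling without replacement gives $E|H_K(z)-(k/N)H(z)|^8\le Ck^4$ for $|z|=1$. Therefore
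$$nE\big(\|\phi_K\|_4^4+\|d_K^2/4\|_2^2\big)\le\frac{C\mu^4}{n}\Big(k^4+\frac{k^8}{N^2}\Big)\le\frac{CN^2}{n}\to0 .$$
By Lemma 4.1, the output is within $o(1)$ of the mixture over $K$ of the models $\theta_K$.

Finally, $\sin(m_u\pi/2)=1$ for every $u$. For large $n$, (10) gives
$$f_K(\pi/2)-1\ge2ak(k-1),\qquad\|f_K-1\|_2\ge a\sqrt{2k(k-1)}-a^2k^2\ge ak .$$
Compute $\bar f$ from the output. In the first case reject when $\bar f(\pi/2)\ge1+ak(k-1)$, and in the second when $\|\bar f-1\|_2\ge ak/2$. Each error probability is at most $\eta_n+o(1)$. □

**Remark 4.1** Finite precision suffices for these procedures. With probability tending to one, all numbers in (8) are polynomially bounded, $V_t\succeq4nI$, and $\kappa_t\le8/9$. Each step thus magnifies rounding errors by at most $n^{O(1)}$. Also, each $X_t$ in the autoregression has a bounded density, so it is unlikely to be very near a rounding boundary. Carrying polynomially many digits therefore reproduces the rounded input of $\bar f$ with probability tending to one. See Ma and Wu (2015) for a similar discretization.

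## 5 Appendix B: Technical proofs

We shall use two elementary facts. First, by Bernstein's derivative inequality, the sup-norm of a trigonometric polynomial of degree at most $q$ is at most twice its maximum modulus on a grid of $8q$ equally spaced points.

Second, let $J$ be the overlap of a fixed and a uniformly random $k$-subset of an $N$-set. A union bound gives
$$P(J\ge j)\le\binom kj(k/N)^j . \tag{12}$$

**Lemma 5.1** *Let $\theta\in\mathcal M$, and let $\hat f$ be computed from $\nu\ge cn$ consecutive observations, with $n$ large. For every trigonometric polynomial $g$ of degree at most $q$ and every $x\ge1$, with probability at least $1-4e^{-x}$,*
$$|\langle\hat f-f,g\rangle|\le C\big(\|g\|_2\sqrt{x/n}+\|g\|_\infty\,x/n\big). \tag{13}$$
*For every $g\in L_2$, with probability at least $1-4n^{-3}$,*
$$|\langle\hat f-f,g\rangle|\le C\|g\|_2\,\epsilon_n . \tag{14}$$

**Proof.** We have $\langle g,\hat f\rangle=\nu^{-1}X'T_\nu(g^\#)X$, where $g^\#$ has coefficients $g_l/(1-|l|/\nu)$. On polynomials of degree at most $q$, the multiplier $|l|/q$ is the identity minus a Fejér mean, so its norm on $L_p$ is at most 2. As $\nu\ge4q$, a geometric series gives $\|g^\#\|_p\le2\|g\|_p$ for $p=2,\infty$.

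Write $X=\Theta Z$, where $\|\Theta\|\le B$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a real matrix $H$,
$$|Z'HZ-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$$
with probability at least $1-2e^{-x}$. Apply it to the real and imaginary parts of $\nu^{-1}\Theta'T_\nu(g^\#)\Theta$. Since $E\hat f=f$, this proves (13).

For (14), replace $g$ by its projection onto degrees at most $q$. The projection has sup-norm at most $\sqrt{2q+1}\|g\|_2$. Now take $x=3\log n$. □

**Proof of Proposition 2.1.** Apply (14) to the functions $e^{ilw}$ and to the Dirichlet kernels centred at the grid points. This gives (3).

On that event, thresholding removes every lag with $\gamma(l)=0$. There are at most $s^2$ other lags, and the error at each is at most $(A+C_0)\epsilon_n$. □

**Proof of Theorem 2.1.** (i) There are at most $(q+1)^s$ supports of size $s$, and all coefficients are bounded by $B$. Hence $\log|\mathcal N|\le Cs\log n$. Choose $f^\circ\in\mathcal N$ with $\|f^\circ-f\|_\infty\le2B/n$.

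By (13) and a union bound, with probability tending to one,
$$|\langle\hat f-f,g-f^\circ\rangle|\le C(\|g-f^\circ\|_2\sqrt s\,\epsilon_n+s\epsilon_n^2)\quad\text{for all }g\in\mathcal N .$$
The definition of $f^{LS}$ gives
$$\|f^{LS}-f\|_2^2\le\|f^\circ-f\|_2^2+2\langle\hat f-f,f^{LS}-f^\circ\rangle .$$
Together these imply $\|f^{LS}-f\|_2\le C\sqrt s\,\epsilon_n$. The difference $f^{LS}-f$ has at most $2s^2$ nonzero coefficients, so the Cauchy–Schwarz inequality gives the $L_\infty$ bound.

(ii) The $L_2$ bound follows from Theorem 2.4(ii), proved below, because $\mathcal I\subset\mathcal M$.

For $L_\infty$ and $\alpha<1/3$, take
$$k=\lfloor(s-1)/4\rfloor,\qquad\zeta=(1-3\alpha)/2,\qquad\mu^2=\zeta\log N/k .$$
Since $k^{3/2}\le CN^{1-2\zeta}$, Proposition 4.1 applies. We show that (11) cannot be tested, by the second moment argument for submatrix detection; cf. Butucea and Ingster (2013).

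Under the null, the likelihood ratio has second moment $E\exp\{\mu^2\binom J2\}$, with $J$ as in (12). Values $j\le\sqrt k/\log N$ contribute at most $\exp(\zeta/\log N)$. For larger $j\le k$ and large $N$,
$$P(J=j)\le\Big(\frac{ek^2}{jN}\Big)^j\le N^{-\zeta j},\qquad\exp\Big\{\mu^2\binom j2\Big\}\le N^{\zeta j/2}.$$
The second moment thus tends to one, so the error probabilities of any test sum to at least $1-o(1)$. Since $ak(k-1)\ge cs^{3/2}\epsilon_n$, Proposition 4.1 gives the claim.

For $\alpha\ge1/3$, apply this result to the subclass with a sparsity exponent slightly below $1/3$. □

**Proof of Theorem 2.2.** Let $\alpha<1/4$ and $k=\lfloor(s-1)/4\rfloor$. Then $k\le CN^{2\alpha}$, so $k$ is in the range of Assumption PC. Every large $N$ equals $\lfloor\sqrt q/12\rfloor$ for some $n=N^{O(1)}$, which can be found in polynomial time.

We convert a graph into the array (11), following Ma and Wu (2015). Put $\tau=3\sqrt{\log N}$ and $\mu=1/(3\tau)$. Let $\varphi$ be the standard normal density, and let $p_1$ be the density of $N(\mu,1)$ conditioned on $(-\infty,\tau]$. For large $N$,
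$$p_1\le(1+o(1))e^{1/3}\varphi\le2\varphi,$$
so $p_0=2\varphi-p_1$ is also a density. Both can be sampled by rejection from $\varphi$, with acceptance probability $1/2$.

Independently for each pair, draw $Y_{uv}$ from $p_1$ if the edge is present and from $p_0$ otherwise. Pairs outside the clique receive exactly standard normal values. The whole array is within total variation $k^2e^{-(\tau-\mu)^2/2}=o(1)$ of (11).

Proposition 4.1 applies, with $a\ge c/\sqrt{n\log n}$. If either assertion of (i) failed, we would obtain a polynomial-time test for planted clique with error probabilities summing to at most $2/3+o(1)$. This contradicts Assumption PC.

Part (ii) follows by restricting to a sparsity exponent slightly below $1/4$. □

**Proof of Theorem 2.3.** Set
$$M=\lfloor q/2\rfloor,\quad k=\min(s/5,\sqrt M),\quad\rho=k/M,\quad L=D+2,\quad a=(8L^8\sqrt n)^{-1}.$$
Let $\sigma_1,\ldots,\sigma_M$ be i.i.d., equal to $\pm1$ with probability $\rho/2$ each and zero otherwise. We use the prior given by
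$$\psi(w)=\sqrt{2a}\sum_{y=1}^M\sigma_y\sin(yw),\qquad\theta(e^{iw})=e^{iMw}(1+i\psi(w)).$$
Then $f=1+\psi^2$. In law, the data are $W+Z$, where $W\mid\sigma\sim N(0,T_n(\psi^2))$ and $Z$ is independent standard normal noise.

Let $h_l$ be the Fourier coefficients of $\psi^2$, let $p_l(X)$ be those of $\bar f$, and put
$$R(\sigma)=\sum_{|l|\le q}E\big[(p_l(X)-\gamma(l))^2\mid\sigma\big].$$

*Step 1: reduction to cumulants.* Theorem 2.2 of Schramm and Wein (2022) states that, in this additive model, a scalar target $x$ and any polynomial $p$ of degree at most $D$ satisfy
$$E(p(W+Z)-x)^2\ge\operatorname{Var}x-\sum_{d=1}^D\frac1{d!}\sum_{t_1,\ldots,t_d}\operatorname{cum}(x,W_{t_1},\ldots,W_{t_d})^2 . \tag{15}$$
They take $x$ to be a function of $W$. The bound extends to $x=\gamma(l)$, because replacing $x$ by $E(x\mid W)$ changes neither $E[xp(W+Z)]$ nor these cumulants.

The products $\sigma_y\sigma_{y'}$, $y<y'$, are uncorrelated with each other and with the squares $\sigma_y^2$. Hence
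$$\sum_l\operatorname{Var}h_l=\int\operatorname{Var}\psi(w)^2\,\frac{dw}{2\pi}\ge4a^2\rho^2\binom M2\ge a^2k^2 .$$
Conditional Gaussianity gives
$$E\exp(\lambda h_l+\xi'W)=E\exp\Big(\lambda h_l+\tfrac12\sum_{t,u}\xi_t\xi_uh_{t-u}\Big).$$
So the cumulants in (15) vanish for odd $d$. For $d=2j$, each is a sum over the $(2j-1)!!$ pairings of the time indices. A pairing contributes $\operatorname{cum}(h_l,h_{l_1},\ldots,h_{l_j})$, where $l_1,\ldots,l_j$ are the differences within pairs.

For a fixed pairing, each vector of differences arises at most $n^j$ times. Minkowski's inequality and $((2j-1)!!)^2\le(2j)!$ now give
$$ER\ge a^2k^2-\sum_{1\le j\le D/2}n^j\Gamma_j^2,\qquad\Gamma_j^2=\sum_{l_0,\ldots,l_j}\operatorname{cum}(h_{l_0},\ldots,h_{l_j})^2 . \tag{16}$$

*Step 2: bounding $\Gamma_j$.* By Parseval's identity, $\Gamma_j$ is the $L_2$ norm of $\operatorname{cum}(\psi(w_0)^2,\ldots,\psi(w_j)^2)$ as a function of $(w_0,\ldots,w_j)$.

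Form a table with $j+1$ rows, where row $u$ holds two copies of $\psi(w_u)$. By Theorem 2.3.2 of Brillinger (1981), this cumulant is a sum, over indecomposable partitions of the table, of the products of the cumulants of the blocks. Indecomposable means that the graph with blocks as vertices and rows as edges is connected. There are at most $L^{2j+2}$ partitions.

A block with $\ell$ cells has cumulant
$$(2a)^{\ell/2}\,c_\ell\sum_{y=1}^M\ \prod_{\text{cells}}\sin(yw_{\text{row}}),$$
where $c_\ell$ is the $\ell$th cumulant of $\sigma_1$. The moment–cumulant formula gives $|c_\ell|\le\ell^\ell\rho\le L^\ell\rho$.

Consider a partition with $p$ blocks, and expand every sine into exponentials. The product of the $p$ sums becomes an average, with unimodular factors, of sums of characters indexed by $(y_1,\ldots,y_p)\in\{1,\ldots,M\}^p$. In each such sum, the frequency of $w_u$ is a fixed signed sum of the labels of the blocks containing the two cells of row $u$.

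By connectedness, $y_1$ and the frequency vector determine all the labels. Each character thus occurs at most $M$ times, and the sum has $L_2$ norm at most $M^{(p+1)/2}$. Since
$$\rho^pM^{(p+1)/2}=k(k/\sqrt M)^{p-1}\le k,$$
we obtain $\Gamma_j\le k(2aL^4)^{j+1}$. Consequently
$$\sum_{1\le j\le D/2}n^j\Gamma_j^2\le4a^2k^2L^8\sum_{j\ge1}(16L^8)^{-j}\le a^2k^2/2,$$
and (16) gives $ER\ge a^2k^2/2$.

*Step 3: restriction to $\mathcal M$.* We have $\theta\in\mathcal M$ if $2\sum_y\sigma_y^2+1\le s$ and $\|\psi\|_\infty\le1$. The first condition fails with probability at most $e^{-cs}$. By Bernstein's tail inequality on the grid, the second fails with probability at most $16q\exp\{-n^{1/2}/(2k+n^{1/4})\}$. As $k\le n^{\beta/2}$, it follows that $P(\theta\notin\mathcal M)\le\exp(-n^c)$.

The function $R$ is a nonnegative polynomial of degree at most $2D$ in $\sigma$. For a polynomial of degree $d$ in independent variables whose atoms have mass at least $\lambda$, the $L_2$ norm is at most $(e/\sqrt{2\lambda})^d$ times the $L_1$ norm (O'Donnell, 2014, Theorem 10.22). With $\lambda=\rho/2$, the Cauchy–Schwarz inequality gives, for large $n$,
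$$E[R\mathbf 1\{\theta\notin\mathcal M\}]\le n^D\exp(-n^c/2)\,ER\le ER/2 .$$
Hence $R\ge a^2k^2/4$ for some $\theta\in\mathcal M$, as required. □

**Proof of Theorem 2.4.** (i) Put $\Pi_j=\prod_{l=1}^j(1-\hat f_l/h)$, with $\Pi_0=1$. Telescoping in (5) gives
$$\hat g-\frac1f=\sum_{j=1}^r\frac{\Pi_{j-1}}{fh}(f-\hat f_j)-\frac{\Pi_r}{f}\Big(1-\frac fh\Big). \tag{17}$$
By Lemma 5.1, with probability tending to one, $h$ and all the $\hat f_j$ are within $C\sqrt q\,\epsilon_n=o(1)$ of $f$ in sup-norm. On this event:

- all the $\Pi_j$ are bounded by one in modulus;
- $\|\hat g-1/f\|_\infty=o(1)$, so $T_{q+1}(\hat g)\succeq I/(2B^2)$;
- the last term of (17) is $O((\sqrt q\,\epsilon_n)^{r+1})=o(\epsilon_n)$, because $(r+1)(1-\beta)>1$.

By (4), entry $l$ of $T_{q+1}(\hat g)b-e_0$ is the integral of (17) against $b(e^{iw})e^{-ilw}$, a function bounded by $B^2$. The factor $\Pi_{j-1}/(fh)$ is independent of $\hat f_j$, so (14) applies conditionally to the $j$th term. A union bound over $j$ and $l$ shows that
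$$|T_{q+1}(\hat g)b-e_0|_\infty\le A\epsilon_n$$
with probability tending to one, provided that $A$ is large enough in terms of $B$ and $\beta$.

Thus $b$ is feasible in (6). Let $y=\hat b-b$. Since $|\hat b|_1\le|b|_1$ and $b$ has at most $s$ nonzero entries, $|y|_1\le2\sqrt s\,|y|_2$. Therefore
$$\frac{|y|_2^2}{2B^2}\le y'T_{q+1}(\hat g)y\le2A\epsilon_n|y|_1\le4A\sqrt s\,\epsilon_n|y|_2 .$$
This gives $|y|_2\le C\sqrt s\,\epsilon_n=o(1)$ and $|y|_1\le Cs\epsilon_n$.

We may take $\theta_0>0$. Then $b_0=\theta_0^2\in[B^{-2},B^2]$, and
$$\hat\theta-\theta=\hat b_0^{-1/2}y+\{(b_0/\hat b_0)^{1/2}-1\}\theta .$$
On the unit circle it follows that
$$|f^*-f|\le2B|\hat\theta-\theta|\le C(|y(e^{iw})|+|y_0|).$$
Taking $L_2$ and $L_\infty$ norms proves (i).

(ii) Let $k=s-1$.

*The $L_\infty$ bound.* Suppose that $\alpha<1/2$. We use the usual prior for a sparse linear functional; cf. Cai and Low (2004). Let $K$ be a uniformly random $k$-subset of $\{1,\ldots,q\}$, and put
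$$\mu^2=(1/2-\alpha)\log q,\qquad a=\frac{\mu}{3\sqrt n},\qquad\phi(z)=a\sum_{j\in K}z^j,\qquad\theta=1+\phi .$$
Since $ak\to0$, we have $\theta\in\mathcal I$. Also $f=1+2\operatorname{Re}\phi+|\phi|^2$ and $f(0)-1\ge2ak\ge cs\epsilon_n$.

As in Proposition 4.1, Hoeffding's inequality gives $nE\|\phi\|_4^4\le Cna^4(k^2+k^4/q)\to0$. By Lemma 4.1, testing white noise against this prior is asymptotically at least as hard as testing $N(0,I_q)$ against the mixture of the laws $N(\mu\mathbf 1_K,I_q)$.

By (12), the likelihood ratio in the latter problem has second moment
$$Ee^{\mu^2J}\le\sum_{j\ge0}(k^2e^{\mu^2}/q)^j\to1 .$$
Hence the test that rejects when $\bar f(0)\ge1+ak$ has error probabilities summing to at least $1-o(1)$. This proves the bound. The case $\alpha\ge1/2$ follows by restricting to a subclass.

*The $L_2$ bound.* Let $\sigma$ be uniform on the vectors in $\{0,\pm1\}^q$ with $k$ nonzero entries. Put $\theta_\sigma=1+a\sum_j\sigma_jz^j$, where $a=c_1\epsilon_n$. By Hoeffding's inequality on the grid, $\|\theta_\sigma-1\|_\infty\le1/4$ with probability at least $1/2$ for large $n$. Condition the prior on this event, so that it is supported in $\mathcal I$.

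For two models in the support, separating the linear and quadratic terms gives
$$\|f_\sigma-f_{\sigma'}\|_2\ge(\sqrt2-\tfrac12)\,a|\sigma-\sigma'|_2 .$$
If both lie in an open $L_2$ ball of radius $a\sqrt k/4$, then the supports of $\sigma$ and $\sigma'$ share more than $k/2$ elements. By (12), every such ball has prior mass at most
$$p_0=2^{k+1}(k/q)^{k/2}\le\exp(-ck\log n).$$
By (7), the mutual information $\mathcal J$ between $\sigma$ and the data is at most $Cna^2k=Cc_1^2k\log n$.

Fano's inequality, in the form given by Chen, Guntuboyina and Zhang (2016), bounds the probability that $\|\bar f-f_\sigma\|_2<a\sqrt k/4$ by $(\mathcal J+\log2)/\log(1/p_0)$. For small $c_1$ and large $n$, this is at most $1/2$.

(iii) Let $k=s-1$, which is at most $N$ for large $n$. With the lags of Appendix A, take
$$\theta(z)=1+(A\epsilon_n/2)^{1/2}\sum_{u=1}^kz^{m_u}.$$
Since $\alpha<1/4$, we have $k\sqrt{\epsilon_n}\to0$, so $\theta\in\mathcal I$.

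The autocovariance equals $A\epsilon_n/2$ at each of the $k(k-1)$ lags $m_v-m_u$, $u\ne v$. On the event (3), thresholding removes all of them, because $A>2C_0$. The remaining $2k+1$ nonzero autocovariances contribute a total error of $O(k\epsilon_n)$. Hence $f(0)-\tilde f(0)\ge cs^2\epsilon_n$. □
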